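# A Short Proof of the NP-Completeness of the Parsimonious Loss of Heterozygosity Problem with Polymatroidal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deletion in the genome can reveal itself through sites at which the genotypes of a child and its parents violate Mendelian inheritance. The *Parsimonious Loss of Heterozygosity Problem* (PLOHP) asks for a cheapest explanation of these sites by deletions and genotyping errors. Catanzaro, Labbé, and Halldórsson proved that its decision version is $\mathcal{NP}$-complete when the cost is a polymatroid rank function, supplied with the instance and computable in polynomial time. Their proof invokes a hardness theorem for interval graphs. In this article we give a direct proof from Vertex Cover. It uses one site for each vertex and one for each edge, and it rests on a single counting identity. A second, independent argument covers rooted-TSP costs on trees of depth two. Neither argument addresses constant costs.

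**Index Terms**—clique partitioning, polymatroid rank functions, coverage functions, vertex cover, computational complexity, loss of heterozygosity.

## 1 Introduction

Genotyping arrays report a site with a deleted copy as if it were homozygous. A deletion must therefore be inferred indirectly, for instance from a child whose genotype cannot have been inherited from its parents. One such inconsistency may be a reading error, whereas many of them in one region suggest a deletion. Halldórsson *et al.* [1] turned this observation into an optimization problem. Catanzaro, Labbé, and Halldórsson [2] extended it to general costs and proved that it is $\mathcal{NP}$-complete even for polymatroidal ones [2, Proposition 3].

Their proof represents every interval graph as a compatibility graph of inconsistent sites. It then quotes from Gijswijt, Jost, and Queyranne [3] the hardness of partitioning an interval graph into cliques under polymatroidal costs, so the reduction itself lies outside [2]. When the cost is the length of a tour in a rooted tree of depth two, this partitioning problem is known as joint replenishment with deadlines. Becchetti *et al.* [4] proved it strongly $\mathcal{NP}$-complete, and Nonner and Souza [5] proved it APX-hard with three demands per retailer. Bienkowski *et al.* [6] treated demand periods of equal length, by means of gadgets for vertex cover in cubic graphs. Our account of [3], [4], and [5] follows that given in [2] and [6].

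A related line of work concerns submodular multiway partition [7], in which prescribed terminals must lie in different parts. Bi, Chandrasekaran, and Joshi [8] note that this problem is hard for coverage functions because it contains multiway cut. That route depends in turn on the gadget reduction of Dahlhaus *et al.* [9].

In this article we prove [2, Proposition 3] using only the $\mathcal{NP}$-completeness of Vertex Cover [10]. Specifically, we make the compatibility graph almost trivial and let the cost function carry the instance. No gadgets, degree restrictions, or exchange arguments are needed. Three ingredients come from earlier work:

- The shape of our strings comes from the embedding in [2, Proposition 1].
- Terminals allow one set function to act as a different function on each part, as observed by Chekuri and Ene [11].
- A covering problem can be encoded by charging for each facility that serves a client. This idea is classical, and Svitkina and Tardos [12] use set cover to prove hardness for submodular facility costs.

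## 2 Notation and problem formulation

In this section we recall the model of [2]. A *trio* consists of two parents and their child. Its genotypes at $m$ Single Nucleotide Polymorphisms (SNPs) are summarized by a string in $\{0,1,X\}^m$. The symbol $1$ excludes a deletion, $0$ permits one, and $X$ requires either a deletion or a genotyping error. Different trios may have the same string. We write $0^j$ for $j$ consecutive zeros, and similarly for the other symbols.

Given a collection $\mathcal T$ of trios, we call each occurrence of $X$ an *entry* and denote by $V$ the set of entries. The *interval* of an entry is the maximal block of consecutive positions of its string that contains the entry and no $1$. Two entries are *compatible* if the position of each lies in the interval of the other.

The *Loss of Heterozygosity (LOH) graph* has vertex set $V$ and joins compatible entries. A clique with one entry stands for a genotyping error, and a larger clique stands for a deletion. As in [2, Section 3], one function $f$ records the costs of both.

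**Problem.** The PLOHP, decision version. *Given $\mathcal T$, a function $f:2^V\to\mathbb Q$, and a bound $B$, decide whether the LOH graph has a partition $P$ into cliques such that*

$$\chi(P)=\sum_{C\in P}f(C)\le B.$$

As usual, $f$ is given by a description from which its values can be computed in polynomial time. The problem then belongs to $\mathcal{NP}$, with $P$ as a certificate.

The function $f$ is *polymatroidal* if $f(\emptyset)=0$, it is non-decreasing (hence non-negative), and it is submodular, i.e.,

$$f(S\cup\{w\})-f(S)\le f(T\cup\{w\})-f(T)\qquad\forall\ T\subseteq S\subseteq V,\ w\in V\setminus S.$$

Our costs will all be of the following kind. Give each entry $w$ a finite set $L(w)$ of *labels*, and set $L(S)=\bigcup_{w\in S}L(w)$. Then $f(S)=|L(S)|$ is called a *coverage function*. The next fact is standard.

**Proposition 1.** *Every coverage function is polymatroidal.*

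*Proof:* We have $f(\emptyset)=0$. Adding $w$ to $S$ increases $f$ by $|L(w)\setminus L(S)|$, which is non-negative and cannot grow when $S$ grows. □

## 3 The complexity of the PLOHP

A *vertex cover* of a simple graph $H=(U,F)$ is a subset of $U$ that contains an endpoint of every edge. Deciding, given $H$ and an integer $k$, whether $H$ has a vertex cover of size at most $k$ is $\mathcal{NP}$-complete [10]. Throughout, we write $U=\{1,\dots,n\}$ and $q=|F|$. We can now prove the main result.

**Proposition 2.** *The decision version of the PLOHP with polymatroidal costs is $\mathcal{NP}$-complete. This holds even when $f$ is a coverage function given by its label sets.*

*Proof:* Membership in $\mathcal{NP}$ was noted in Section 2. Given $H$ and $k$, take the trios

$$t^0=X^q\,0^n,\qquad t^u=0^{\,q+u-1}\,X\,1^{\,n-u}\quad(u\in U).$$

Identify the $q$ entries of $t^0$ with the edges of $H$, and the entry of $t^u$ with the vertex $u$. Thus $V=F\cup U$. An edge has position at most $q$ and interval $[1,q+n]$. A vertex $u$ has position $q+u$ and interval $[1,q+u]$. Hence an edge is compatible with every other entry, and no two vertices are compatible. In other words, *the cliques are the sets containing at most one vertex of $H$.*

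Let $*$ be a new symbol, and let $f$ be the coverage function with labels

$$L(u)=\{e\in F: u\in e\}\quad(u\in U),\qquad L(e)=\{e,*\}\quad(e\in F).$$

Set $B=2q+k$. This instance is built in polynomial time, and $f$ is polymatroidal by Proposition 1.

Consider any partition $P$ into cliques. Call a clique *used* if it contains an edge, and call an edge *stray* if its clique contains neither of its endpoints. The labels of a clique are the edges incident to its vertex (if it has one), its stray edges, and the symbol $*$ if it is used. These three groups are disjoint. Since the degrees of $H$ sum to $2q$, we obtain

$$\chi(P)=2q+\#\{\text{stray edges}\}+\#\{\text{used cliques}\}.\tag{1}$$

Suppose that $W$ is a vertex cover with $|W|\le k$. Start one clique for each vertex of $H$, and put each edge in the clique of one of its endpoints in $W$. No edge is stray and at most $k$ cliques are used, so (1) gives $\chi(P)\le B$.

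Conversely, suppose that $\chi(P)\le B$. Select the vertex of each used clique, if it has one, and one endpoint of each stray edge. By (1), at most $k$ vertices are selected. They cover the stray edges by construction. They also cover every other edge, because such an edge lies in a used clique together with one of its endpoints. □

As an example, Figure 1 shows the instance obtained from a path on three vertices. The cover $\{2\}$ gives the partition $\{1\},\{2,a,b\},\{3\}$, whose cost is $1+3+1=2q+1$.

| Trio | String | Entries | Labels |
|---|---|---|---|
| $t^0$ | `X X 0 0 0` | $a$ and $b$ | $\{a,*\}$ and $\{b,*\}$ |
| $t^1$ | `0 0 X 1 1` | $1$ | $\{a\}$ |
| $t^2$ | `0 0 0 X 1` | $2$ | $\{a,b\}$ |
| $t^3$ | `0 0 0 0 X` | $3$ | $\{b\}$ |

Fig. 1. The instance for the path with edges $a=\{1,2\}$ and $b=\{2,3\}$.

The LOH graph in the proof is an interval graph: represent each vertex $u$ by the point $u$ and each edge by $[1,n]$. The argument therefore also proves the statement that [2] quotes from [3].

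## 4 The case of rooted-TSP costs

The proof of the main result is complete. The authors of [2] also remark on rooted-TSP costs on a tree, and in this section we show that this narrower class can be handled directly as well. The result is known through the works on tree costs discussed in Section 1. Like [5], we use three intervals per leaf, and like [6], we start from Vertex Cover. We claim no novelty for these choices.

Attach each entry to a node of a rooted tree whose edges have unit length. The *rooted-TSP cost* of a set $S$ of entries is the length of a shortest closed walk from the root through the nodes of $S$. It is twice the number of tree edges on the paths from the root to these nodes. After halving, which only rescales $B$, it is thus a coverage function whose labels are the edges of the tree.

**Proposition 3.** *The decision version of the PLOHP is $\mathcal{NP}$-complete for rooted-TSP costs on trees of depth two with unit lengths.*

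*Proof:* Given $H$ and $k$, number the SNPs $0,\dots,n+1$. For $0\le a\le b\le n+1$, represent $[a,b]$ by the entry of a new trio $0^a\,X\,0^{b-a}\,1^{n+1-b}$. The entries $[a,b]$ and $[a',b']$ are compatible exactly when $a\le b'$ and $a'\le b$. Hence a nonempty set of entries is a clique exactly when the intervals they represent share an integer point.

Take a tree in which the root has one child $z$, and $z$ has one child $z_e$ for each $e\in F$. Attach the entries $[0,0]$ and $[n+1,n+1]$ to $z$. For each edge $e=\{u,v\}$ with $u<v$, attach to $z_e$ the three entries

$$[0,u],\qquad[u,v],\qquad[v,n+1].$$

The halved cost of a clique is one plus the number of nodes $z_e$ at which it has an entry. Since $[0,u]$ and $[v,n+1]$ are disjoint, the entries of $e$ occupy two or three cliques of any partition $P$. If $s$ edges occupy three, then

$$\chi(P)=2q+s+|P|.\tag{2}$$

Set $B=2q+k+2$. The construction takes polynomial time.

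Suppose that $W$ is a vertex cover with $|W|\le k$. Send $[0,0]$ to the point $0$ and $[n+1,n+1]$ to the point $n+1$. Send the three entries of $e=\{u,v\}$ to $u,u,n+1$, respectively, if $u\in W$, and to $0,v,v$ otherwise. Entries sent to the same point form a clique. Then $s=0$ and $|P|\le k+2$, so $\chi(P)\le B$.

Conversely, suppose that $\chi(P)\le B$, and choose a common integer point for each clique. Select the chosen points that lie in $U$, and one endpoint of each edge that occupies three cliques. The points $0$ and $n+1$ are necessarily chosen and lie outside $U$. Hence, by (2), at most $|P|-2+s\le k$ vertices are selected. If $e=\{u,v\}$ occupies only two cliques, then $[u,v]$ shares its clique with $[0,u]$ or with $[v,n+1]$. The point of that clique is $u$ or $v$, so the selected vertices cover every edge. □

## 5 Conclusion

In this article we proved the $\mathcal{NP}$-completeness of the PLOHP with polymatroidal costs by a direct reduction from Vertex Cover. The hardness already appears when the only constraint is that certain entries be kept apart and the cost of a clique is the size of a union of sets. As in [2], the cost function is part of the instance. Our arguments do not settle the constant costs of [1], nor the unweighted clique cover problem on LOH graphs, which was left open in [13].
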